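# The Exact Cost of Risk Control with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets can be calibrated to control an unbounded loss when its coefficient of variation has a known bound. The existing finite-sample method is much more conservative than the central limit approximation, which has no such guarantee. We determine exactly how much of this gap can be closed at a fixed confidence level. First, we prove an asymptotic lower bound on the risk budget that any valid procedure must leave unused. It holds at each regular distribution separately, and it combines a Gaussian fluctuation with a rare loss that the sample fails to contain. Second, we construct finite-sample valid procedures that attain the lower bound at all of these distributions at once. At 90% confidence, they reach a given small median gap with fewer than half as many calibration points as the Pinelis–Utev method. The central limit margin is never attainable, and procedures that ignore the losses of smaller sets can be inefficient by an arbitrarily large factor.

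## 1 Introduction

A risk guarantee is useful only if the prediction sets that carry it are small. A calibration procedure secures its guarantee by aiming below the target risk, and the unused part of the risk budget is paid for in set size. For bounded losses, the best margin is asymptotically the one suggested by the central limit theorem (CLT). For unbounded losses, the procedure must also allow for rare, severe errors that it has not seen.

Bates et al. [1] offer two methods for this case. One assumes that the coefficient of variation of the loss is at most a known number $c$, and inverts an inequality of Pinelis and Utev [2]. The other uses the CLT and gives up finite-sample validity.

As an example, take target risk $\alpha$, confidence 90% and $c=3$. Suppose that the true coefficient of variation is $1$ throughout. With $n$ calibration points, the first method has a median unused risk of about $6.79\,\alpha/\sqrt n$, and the second about $1.28\,\alpha/\sqrt n$. We show that the best constant for a valid procedure is $3.59$.

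Formally, let $\{\mathcal T_\lambda\}_{\lambda\in[0,1]}$ be nested set-valued predictors and let $L$ be a monotone loss. Each calibration point yields a *loss curve* $\ell_i(\lambda)=L(Y_i,\mathcal T_\lambda(X_i))$, which is nonnegative, nonincreasing and zero at $\lambda=1$. Let $R(\lambda)$ and $\sigma^2(\lambda)$ be its mean and variance. Write $\mathcal P_c$ for the laws of loss curves such that $R$ is finite and continuous and $\sigma(\lambda)\le cR(\lambda)$ for every $\lambda$. This is the model of [1, Theorem 5]. Fix $\alpha>0$ and $\delta\in(0,1)$.

**Definition 1** (Valid procedure). A possibly randomized rule that selects $\hat\lambda$ from $n$ i.i.d. loss curves is *valid* if $P(R(\hat\lambda)\le\alpha)\ge1-\delta$ for every $n$ and every $P\in\mathcal P_c$.

We measure the conservativeness of a procedure by its rescaled unused risk,
$$D_n=\sqrt n\,\big(\alpha-R(\hat\lambda)\big).$$

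### Related work

Hiding a rare atom from the sample is the idea behind the impossibility theorem of Bahadur and Savage [3]. Under a variance bound, Gaussian shifts and rare atoms each give lower bounds of order $\sqrt{\log(1/\delta)/n}$ [4, 5]. Sharp worst-case constants are known as $\delta\to0$ [4, 6], including for a bounded coefficient of variation [7]. Dang et al. [8] prove distribution-specific lower bounds up to constant factors. Kullback–Leibler projections onto moment classes also give distribution-specific results that are sharp as $\delta\to0$ [9, 10]. Those projections consist of a tilt and an extra atom, and our hard distributions have the same shape. We keep $\delta$ fixed, and to our knowledge the exact answer in this regime is new.

For bounded data, finite-sample validity is compatible with the CLT width [11–13]. Derumigny et al. [14] and Ramdas and Martinez-Taboada [15] pursue this goal for unbounded data. We find the optimal width in a model where that goal is out of reach.

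Our construction uses Gaffke's test [16], whose validity was proved by Vlassis and Thomas [17]. It also borrows two general devices: weighting a p-value by an e-value [19], and replacing a nuisance parameter by a high-confidence bound [20].

### Our contribution

We identify the smallest achievable limiting $\gamma$-quantile of $D_n$, for every $\gamma\in(\delta,1)$ and every regular distribution. The lower bound applies to all valid procedures, however they use the loss curves. The matching upper confidence bound (UCB) rests on an e-value built from the sample maximum. It needs no moments beyond the second.

## 2 A Lower Bound for Every Calibration Procedure

### 2.1 Setting and notation

Define the *spare variance*
$$v(\lambda)=c^2R(\lambda)^2-\sigma^2(\lambda)=(1+c^2)R(\lambda)^2-\mathbb E\,\ell(\lambda)^2 .$$
This is the variance that the model permits but the distribution does not use.

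We call $P\in\mathcal P_c$ *regular* if $R(0)>\alpha$, the equation $R(\lambda)=\alpha$ has a unique solution $\lambda^*$, and $\sigma(\cdot)\le c_0R(\cdot)$ for some $c_0<c$. For such a law, put
$$\sigma_*=\sigma(\lambda^*),\qquad v_*=\min_{\lambda\le\lambda^*}v(\lambda)>0 .$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\sigma\ge0$ and $v>0$, define
$$f(\rho)=\sqrt{v\rho}-\sigma\,\Phi^{-1}(\delta e^\rho),\qquad u_\delta(\sigma,v)=\sup_{0\le\rho<\log(1/\delta)}f(\rho).\tag{1}$$
We call $u_\delta$ the *optimal margin*.

The function $\psi(a)=\phi(\Phi^{-1}(a))/a$ decreases strictly from $\infty$ to $\psi(1)=0$, and $f'(\rho)=\sqrt v/(2\sqrt\rho)-\sigma/\psi(\delta e^\rho)$. Hence $f$ is concave. It increases up to the unique solution $\rho^*\in(0,\log(1/\delta)]$ of
$$\frac{\psi(\delta e^{\rho})}{2\sqrt\rho}=\frac{\sigma}{\sqrt v},\tag{2}$$
and $\rho^*$ is continuous in $(\sigma,v,\delta)$. Put $\gamma^*=\delta e^{\rho^*}$. For $\gamma\in(\delta,1)$, define
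$$B(\gamma;\sigma,v)=\sigma\Phi^{-1}(\gamma)+\max_{0\le\rho\le\log(\gamma/\delta)}f(\rho)=
\begin{cases}\sqrt{v\log(\gamma/\delta)},&\gamma\le\gamma^*,\\[2pt] u_\delta(\sigma,v)+\sigma\Phi^{-1}(\gamma),&\gamma\ge\gamma^*.\end{cases}\tag{3}$$

### 2.2 The bound

**Theorem 1** (Lower bound on the unused risk). *Let $\hat\lambda$ be valid, let $P$ be regular, and let $\gamma\in(\delta,1)$. For every $b<B(\gamma;\sigma_*,v_*)$,*
$$\limsup_{n\to\infty}P(D_n\le b)<\gamma .$$
*In particular, if $D_n$ converges in law to $N(u',\sigma_*^2)$, then $u'\ge u_\delta(\sigma_*,v_*)$.*

Appendix A contains the proofs of this and the later results.

To interpret (1), consider a loss of size $\sqrt{nv_*/\rho}$ that occurs with probability $\rho/n$. It uses up the spare variance and adds $\sqrt{v_*\rho/n}$ to the risk. It is absent from the sample with probability about $e^{-\rho}$, so given its absence the procedure may err with probability at most $\delta e^\rho$. The second term of $f$ is the Gaussian margin at this level. The minimum in the definition of $v_*$ appears because a large loss at $\lambda^*$ is also a large loss at every smaller $\lambda$.

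**Remark 1.** Theorem 1 has no exceptional set of regular distributions, and it requires no smoothness or equivariance of the procedure.

**Remark 2.** Every law of loss curves occurs in the framework of [1]. Take the response to be the curve itself, with $\mathcal T_\lambda=[0,\lambda]$ and $L(y,[0,\lambda])=y(\lambda)$.

## 3 An Upper Confidence Bound That Attains the Limit

Given a pointwise $(1-\delta)$ upper confidence bound $\widehat R^+$, the UCB calibration rule of [1] is
$$\hat\lambda=\inf\{\lambda:\widehat R^+(\lambda')<\alpha\text{ for all }\lambda'\ge\lambda\},\qquad\inf\emptyset=1.\tag{4}$$
This rule is valid by [1, Theorem 1]. We build $\widehat R^+(\lambda)$ by splitting the loss distribution at the largest observation.

Fix $\lambda$ and $n\ge2$, and let $N=n-1$. Write $\widehat R$, $\hat\sigma$ and $M$ for the empirical mean, standard deviation and maximum of the losses $\ell_i(\lambda)$.

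### 3.1 Losses below the maximum

We use the following result, which is the validity of Gaffke's test applied to $M-W_i$.

**Proposition 1** (Gaffke's bound [16, 17]; see also [13]). *Let $W_1,\dots,W_N$ be i.i.d. in a fixed interval $[0,M]$, with mean $m$. Let $(\pi_0,\dots,\pi_N)$ be independent of them and uniform on the simplex. Put $S(x)=P(M\pi_0+\sum_iW_i\pi_i\ge x\mid W)$. Then $P(S(m)\le a)\le a$ for all $a\in[0,1]$.*

We apply it with the observed maximum as the endpoint and the other $N$ losses as the data. Then $S$ is the survival function of the Bayesian bootstrap mean [18] of the whole sample. For $a\ge0$, define
$$U(a)=\sup\{x:S(x)>a\},$$
so that $U(a)=-\infty$ when $a\ge1$. Appendix B gives a substitute for $U$ that relies only on classical inequalities.

### 3.2 Losses above the maximum

Enlarging the probability space if necessary, write $\ell_i(\lambda)=y_\lambda(\xi_i)$, where $y_\lambda$ is nonincreasing and the $\xi_i$ are i.i.d. uniform on $(0,1)$. Let $\xi=\min_i\xi_i$, so that $M=y_\lambda(\xi)$. The unseen tail contributes
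$$H=\int_0^\xi y_\lambda\qquad\text{and}\qquad V=\int_0^\xi y_\lambda^2$$
to the first and second moments. The next lemma limits how often $H$ can be large.

**Lemma 1** (An e-value from the maximum). *For each fixed $k>0$, the variable*
$$E=\frac Nn\,(1-kM)_+^2\exp\{N(2kH-k^2V)\}$$
*has expectation at most one.*

We also need an upper bound for $V$. Set
$$t=n^{1/4},\qquad\kappa=\log\frac{n(2n+3)}{\delta},\qquad r=\sqrt{\frac{2(1+c^2)\kappa}{n}},\qquad\widehat A(\lambda)=\frac1n\sum_i\min\{\ell_i(\lambda),t\}^2 .$$
With the grid $\Gamma=\{0,1/n,\dots,1\}$, define
$$\widehat V(\lambda)=\frac{t^2\kappa}{n}+\min_{\lambda'\in\Gamma,\ \lambda'\le\lambda}\left[\frac{(1+c^2)\widehat R(\lambda')^2}{(1-r)^2}-\left(\sqrt{\widehat A(\lambda')}-t\sqrt{\frac{\kappa}{2n}}\right)_+^2\right]_+ .\tag{5}$$

### 3.3 The procedure

Each candidate value $x\ge0$ for $H$ receives the level
$$\hat a(x)=\delta\,(N/n)^2\,(1-kM)_+^2\exp\{N(2kx-k^2\widehat V(\lambda))\}.$$
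The confidence bound is
$$\widehat R^+(\lambda)=\sup_{x\ge0}\{x+U(\hat a(x))\}.\tag{6}$$
If $n<2$ or $r\ge1$, we instead set $\widehat R^+=\infty$.

**Theorem 2** (Finite-sample validity). *For every $n$, $k>0$, $P\in\mathcal P_c$ and $\lambda$, we have $P(R(\lambda)\le\widehat R^+(\lambda))\ge1-\delta$.*

The best choice of $k$ is the reciprocal of the least favorable hidden loss. To estimate it, reserve $n_0=\lfloor\sqrt n\rfloor$ curves as a pilot sample. Let $\tilde\lambda$ be the infimum of the $\lambda$ at which the pilot's empirical risk is at most $\alpha$, and let $\tilde\sigma$ be its standard deviation there. Let $\tilde v$ be the larger of $1/n_0$ and the infimum of the pilot's empirical spare variance on $[0,\tilde\lambda]$. Apply (4) and (6) to the remaining curves with
$$k=\sqrt{\rho^*(\tilde\sigma,\tilde v)/(n\tilde v)} .$$
Since $n_0=o(n)$, we continue to write $n$ for the number of remaining curves.

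**Theorem 3** (Sharpness of the lower bound).

*(i) This procedure is valid, and at every regular $P$,*
$$D_n\ \Rightarrow\ N\big(u_\delta(\sigma_*,v_*),\,\sigma_*^2\big).$$
*It therefore attains the bound of Theorem 1 for all $\gamma\ge\gamma^*$.*

*(ii) For each $\gamma\in(\delta,1)$ there is one valid randomized procedure such that $\liminf_nP(D_n\le b)\ge\gamma$ for every regular $P$ and every $b>B(\gamma;\sigma_*,v_*)$.*

**Remark 3.** The procedure in (ii) may return the largest set on the basis of a coin toss. Its purpose is to show that both branches of (3) are exact.

## 4 Consequences and Examples

### 4.1 Comparison with the Pinelis–Utev and CLT bounds

Let $z=\Phi^{-1}(1-\delta)$. By Lemma A.1 below, both methods of [1] satisfy $D_n\Rightarrow N(u',\sigma_*^2)$, with $u'$ equal to
$$u_{\rm PU}=\alpha\sqrt{2(1+c^2)\log(1/\delta)}\qquad\text{and}\qquad u_{\rm CLT}=\sigma_*z,$$
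respectively.

**Proposition 2** (Size of the optimal margin). *Let $\delta\le1/2$, $v>0$ and $C=\sqrt{\sigma^2+v}$. Then*
$$\sigma z<u_\delta(\sigma,v)\le C\max\{z,\sqrt{\log(1/\delta)}\}.$$
*The right side is the supremum of $u_\delta$ for fixed $C$, and the inequality is strict when $\sigma>0$. For $\delta=0.1$, we have $1.1\,C\le u_\delta\le1.52\,C$.*

At a regular law $C\le c\alpha$, with equality when $v_*=v(\lambda^*)$. Table 1 illustrates the case of equality.

| $\sigma_*/\alpha$ | 0 | 0.3 | 1 | 1.5 | $\uparrow3$ |
|---|---|---|---|---|---|
| Pinelis–Utev | 6.79 | 6.79 | 6.79 | 6.79 | 6.79 |
| Optimal | 4.55 | 4.06 | 3.59 | 3.51 | 3.84 |
| CLT (not valid) | 0 | 0.38 | 1.28 | 1.92 | 3.84 |

**Table 1: Limiting margins** in units of $\alpha$, for $\delta=0.1$, $c=3$ and $v_*=v(\lambda^*)$.

In this case the optimal margin is governed by the assumed $c$, so a valid procedure cannot adapt to a small true variance. Indeed, when $\log(1/\delta)\ge z^2$, which holds for $\delta$ between about $0.0314$ and $1/2$, a constant loss needs the largest margin.

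Sharpening the tail bound for $\widehat R$ cannot close the gap. Any scale-invariant tail bound gives a UCB that is a fixed multiple of $\widehat R$, and so has the same margin at every law. Curves of the form $(1-\lambda)W$ realize every pair with $\sigma^2+v=c^2\alpha^2$. By Theorem 1 and Proposition 2, that common margin is at least $c\alpha\max\{z,\sqrt{\log(1/\delta)}\}$. The bound (6) does strictly better whenever $\sigma_*>0$.

### 4.2 How many calibration points are needed?

Suppose we want $R(\hat\lambda)\ge(1-\varepsilon)\alpha$ with probability $\gamma$. By Theorems 1 and 3, the necessary and sufficient sample size as $\varepsilon\to0$ is
$$n=(1+o(1))\left(\frac{B(\gamma;\sigma_*,v_*)}{\varepsilon\alpha}\right)^2 .$$
For $\gamma=1/2$ and $\delta=0.1$, the Pinelis–Utev method needs at least $2(1+c^{-2})$ times this many points at every regular law. In the example of the introduction, the factor is about $3.6$.

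### 4.3 Using the losses of smaller sets

Call a procedure *one-directional* if the event $\{\hat\lambda\le\lambda\}$ depends on the curves only through their values on $[\lambda,1]$. Rule (4) is one-directional whenever $\widehat R^+(\lambda)$ uses only the losses at $\lambda$, as the bounds in [1] do.

**Proposition 3** (Cost of one-directional calibration). *For valid one-directional procedures, Theorem 1 holds with $v(\lambda^*)$ in place of $v_*$.*

The difference can be arbitrarily large. For $0<\eta<1$, let $W\ge0$ have mean $\alpha$ and variance $(9-\eta^2)c^2\alpha^2$, and take
$$\ell(\lambda)=\begin{cases}2\alpha+(1-2\lambda)W,&\lambda\le1/2,\\ 4\alpha(1-\lambda),&\lambda\ge1/2.\end{cases}$$
The coefficient of variation is largest at $\lambda=0$, where it is below $c$, so the law is regular. Here $\lambda^*=3/4$, $\sigma_*=0$ and $v(\lambda^*)=c^2\alpha^2$, while $v_*\le v(0)=\eta^2c^2\alpha^2$. Every valid one-directional procedure therefore needs asymptotically at least $\eta^{-2}$ times the optimal number of points.

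### 4.4 Confidence bounds for a single mean

The same arguments apply to one unbounded random variable.

**Theorem 4** (Optimal UCB for a mean). *Let the observations be i.i.d. and nonnegative, with mean $\mu$ and standard deviation $\sigma<c\mu$. Put $v=c^2\mu^2-\sigma^2$. Suppose that $\hat\mu^+$ is a $(1-\delta)$ UCB for every law on $[0,\infty)$ with coefficient of variation at most $c$. Then, for $\gamma\in(\delta,1)$ and $b<B(\gamma;\sigma,v)$,*
$$\limsup_nP(\hat\mu^+\le\mu+b/\sqrt n)<\gamma .$$
*There is one such bound that satisfies $\sqrt n(\hat\mu^+-\mu)\Rightarrow N(u_\delta(\sigma,v),\sigma^2)$ at every law with $\sigma<c\mu$.*

## 5 Discussion

Under a bound on the coefficient of variation, the cost of risk control depends on the variance that the loss has and on the variance that it could be hiding. Formula (1) gives their combined effect. UCB calibration itself loses nothing, provided that the confidence bound may consult the losses of smaller sets.

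Validity holds at every sample size, but our optimality statements are limits at a fixed regular law. We have not determined the minimax constant when the law may change with $n$, nor the optimum when the constraint holds with equality. We also have not tuned (5) for small samples. Finally, a procedure designed for one restricted family of loss curves faces fewer alternatives and may do better.

## A Proofs

We begin with two facts about $P\in\mathcal P_c$. Since $R$ is continuous and $\ell$ is monotone, $\ell$ is almost surely continuous at each fixed $\lambda$. Domination by $\ell(0)\in L^2$ then makes $\lambda\mapsto\ell(\lambda)$ continuous in $L^2$, so $\sigma(\cdot)$ and $v(\cdot)$ are continuous.

Second, the empirical first and second moments converge uniformly in $\lambda$, almost surely. This is because they are monotone functions converging on a dense set, including the endpoints, to continuous limits.

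**Proof of Theorem 1.** Since $B>0$, we may assume that $b>0$.

*Choice of parameters.* By continuity, choose $\gamma'\in(\delta,\gamma)$ with $B(\gamma';\sigma_*,v_*)>b$. Let $\rho>0$ attain the maximum in (3) for $\gamma'$, and put
$$a=\delta e^\rho,\qquad h=\Phi^{-1}(\gamma')-\Phi^{-1}(a)\ge0 .$$
Then $\sqrt{v_*\rho}+\sigma_*h>b$.

If $\sigma_*=0$, then $h=0$ and we set $g=0$. Otherwise let $g$ be $\min\{\ell(\lambda^*),K\}$, standardized to have mean zero and variance one. The number $\sigma'=\mathbb E[g\,\ell(\lambda^*)]$ tends to $\sigma_*$ as $K\to\infty$. In either case we can fix a bounded $g$ and $v'\in(0,v_*)$ with
$$\sqrt{v'\rho}+\sigma'h>b.\tag{7}$$

*The alternative law.* For large $n$, let $\lambda_n$ be the largest solution of $R(\lambda)=\alpha-b/\sqrt n$. Then $\lambda_n\to\lambda^*$, and
$$F_n:=\{\hat\lambda\le\lambda_n\}=\{D_n\le b\}.$$
Let $s_n$ be the curve that equals $\sqrt{nv'/\rho}$ on $[0,\lambda_n]$, falls linearly to zero at $\lambda_n+1/n$, and then stays at zero. Define
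$$dQ_n=(1+hg/\sqrt n)\,dP,\qquad P_n=(1-\rho/n)\,Q_n+(\rho/n)\,\mathrm{Dirac}(s_n).$$

*The alternative lies in the model.* The risk $R_n$ of $P_n$ is finite and continuous. Let $e_n=h\|g\|_\infty/\sqrt n+\rho/n$, and let $I_n$ be the indicator of $[0,\lambda_n+1/n]$. Then
$$R_n\ge(1-e_n)R,\qquad\mathbb E_{P_n}\ell^2\le(1+e_n)\,\mathbb E_P\ell^2+v'I_n .$$
Regularity gives $v\ge(c^2-c_0^2)R^2$. Hence the spare variance of $P_n$ is at least
$$v-3e_n(1+c^2)R^2-v'I_n\ \ge\ \Big(1-\frac{3(1+c^2)e_n}{c^2-c_0^2}\Big)v-v'I_n .$$
The minimum of $v$ on $[0,\lambda_n+1/n]$ tends to $v_*>v'$. So this expression is nonnegative everywhere for large $n$, and $P_n\in\mathcal P_c$.

*Applying validity.* By (7), for large $n$,
$$R_n(\lambda_n)=\alpha+\frac{-b+\sigma'h+\sqrt{v'\rho}+o(1)}{\sqrt n}>\alpha .$$
Thus the procedure fails to control the risk of $P_n$ on $F_n$, and so $P_n^n(F_n)\le\delta$. Since $P_n^n\ge(1-\rho/n)^nQ_n^n$ as measures, we get $\limsup_nQ_n^n(F_n)\le a$.

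*Returning to $P$.* If $h=0$, then $Q_n=P$ and $a=\gamma'$, and we are done. Otherwise, a Taylor expansion and the CLT show that under $P^n$,
$$\mathcal L_n=dQ_n^n/dP^n\ \Rightarrow\ e^{hZ-h^2/2},\qquad Z\sim N(0,1).$$
Let $y=\Phi^{-1}(\gamma')$ and $\theta=e^{-hy+h^2/2}$. Then
$$P^n(F_n)-\theta Q_n^n(F_n)\le\mathbb E_P(1-\theta\mathcal L_n)_+\ \longrightarrow\ \Phi(y)-\theta\,\Phi(y-h)=\gamma'-\theta a .$$
It follows that $\limsup_nP^n(F_n)\le\gamma'<\gamma$. Independent randomization by the procedure affects none of these steps.

For the last assertion, take $\gamma\ge\gamma^*$ in (3) if $\sigma_*>0$, and let $\gamma\uparrow1$ if $\sigma_*=0$. ∎

**Proof of Lemma 1.** Let $G(x)=\int_0^x(1-ky_\lambda)^2$, so that $2kH-k^2V=\xi-G(\xi)$. The density of $\xi$ is $n(1-x)^N\le ne^{-Nx}$. Therefore
$$\mathbb E\,E\le\int_0^1NG'(x)\,e^{-NG(x)}\,dx=1-e^{-NG(1)}\le1 .\qquad∎$$

**Proof of Theorem 2.** We may assume that $n\ge2$ and $r<1$. Let $A(\lambda')=\mathbb E\,\widehat A(\lambda')$. For $\lambda'\in\Gamma$, each of the following fails with probability at most $e^{-\kappa}$:
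$$\widehat R(\lambda')\ge(1-r)R(\lambda'),\qquad\sqrt{\widehat A(\lambda')}\le\sqrt{A(\lambda')}+t\sqrt{\kappa/(2n)},\qquad\xi\le\kappa/n .$$
The first follows from the inequality $P(\widehat R\le R-x)\le\exp\{-nx^2/(2\mathbb E\ell^2)\}$ for nonnegative variables [21]. The second follows from Bernstein's bound $\widehat A\le A+t\sqrt{2A\kappa/n}+t^2\kappa/(3n)$, since the summands lie in $[0,t^2]$ and have variance at most $t^2A$. The third follows from the law of $\xi$.

There are $2n+3$ such events, so all of them hold with probability at least $1-\delta/n$. For $\lambda'\le\lambda$, monotonicity of the curves gives $y_\lambda\le y_{\lambda'}$ almost everywhere. Hence
$$V\le\int_0^\xi y_{\lambda'}^2\le t^2\xi+\mathbb E\,\ell(\lambda')^2-A(\lambda')\le t^2\xi+(1+c^2)R(\lambda')^2-A(\lambda').$$
Comparing with (5), we obtain $P(V>\widehat V(\lambda))\le\delta/n$.

Given $\xi$, the other $N$ losses are i.i.d. in $[0,M]$, with mean $m=(1-\xi)^{-1}\int_\xi^1y_\lambda$. Proposition 1 therefore gives
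$$P(m>U(a)\mid\xi)\le a\qquad\text{for all }a\ge0.\tag{8}$$
Let $\delta'=\delta N/n$. Since $E$ is a function of $\xi$, (8) and Lemma 1 give $P(m>U(\delta'E))\le\delta'$.

If $V\le\widehat V(\lambda)$, then $\hat a(H)\le\delta'E$. If also $m\le U(\delta'E)$, then, because $U$ is nonincreasing,
$$R(\lambda)=H+(1-\xi)m\le H+U(\hat a(H))\le\widehat R^+(\lambda).$$
The total failure probability is at most $\delta/n+\delta'=\delta$. ∎

**Lemma A.1** (From margins to unused risk). *Let $P$ be regular, let $\widehat R^+$ be any random function, and put $\Delta_n=\sqrt n(\widehat R^+-\widehat R)$. Suppose that $\sup_\lambda\Delta_n(\lambda)$ is bounded above in probability. Suppose also that, for every sequence $d_n\downarrow0$,*
$$\sup_{|\lambda-\lambda^*|\le d_n}|\Delta_n(\lambda)-u'|\to0\quad\text{in probability.}$$
*Then rule (4) satisfies $D_n\Rightarrow N(u',\sigma_*^2)$.*

*Proof.* Choose $d_n\downarrow0$ so slowly that $\sqrt n\,|R(\lambda^*\pm d_n)-\alpha|\to\infty$. Fix $b\in\mathbb R$, and choose $\lambda_n$ with $R(\lambda_n)=\alpha-b/\sqrt n$. Then $|\lambda_n-\lambda^*|\le d_n$ for large $n$.

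Let $Z_n=\sqrt n(\widehat R(\lambda^*)-\alpha)$, so that $Z_n\Rightarrow N(0,\sigma_*^2)$. Continuity in $L^2$ gives
$$\sqrt n(\widehat R(\lambda_n)-\alpha)=Z_n-b+o_P(1).$$
Since $\widehat R$ is nonincreasing, uniformly on $[\lambda_n,\lambda^*+d_n]$ we have
$$\sqrt n(\widehat R^+(\lambda)-\alpha)\le Z_n+u'-b+o_P(1),$$
with equality at $\lambda_n$. On $[\lambda^*+d_n,1]$, the left side is at most $\sqrt n(\widehat R(\lambda^*+d_n)-\alpha)+O_P(1)$, which tends to $-\infty$ in probability.

Fix $\eta>0$. Outside an event of vanishing probability, $Z_n+u'<b-\eta$ implies $\hat\lambda\le\lambda_n$, and hence $D_n\le b$. Likewise, $Z_n+u'>b+\eta$ implies $\hat\lambda\ge\lambda_n$, and hence $D_n\ge b$. The claim follows because $b$ and $\eta$ are arbitrary. ∎

For the CLT bound, $\Delta_n=z\hat\sigma$. The Pinelis–Utev bound is $\widehat R/x_n$, where $x_n<1$ solves $1-x+x\log x=(1+c^2)\log(1/\delta)/n$. Expanding at $x=1$ gives the margin stated in Section 4.1.

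**Proof of Theorem 3.** (i) Validity follows from Theorem 2 by conditioning on the pilot. It remains to check the hypotheses of Lemma A.1.

*A deterministic limit.* Consider any sequence of samples with $M/\sqrt n\to0$ and $\hat\sigma\to\sigma$. The Bayesian bootstrap mean minus $\widehat R$ has the law of
$$\sum_i(\ell_i-\widehat R)(\omega_i-1)\Big/\sum_i\omega_i,$$
where the $\omega_i$ are independent standard exponentials. Multiplied by $\sqrt n$, this converges to $N(0,\sigma^2)$. This follows from Lyapunov's CLT if $\sigma>0$, and from Chebyshev's inequality if $\sigma=0$. Thus
$$\sqrt n\,(U(a_n)-\widehat R)\to-\sigma\Phi^{-1}(a)\qquad\text{whenever }a_n\to a\in(0,1).\tag{9}$$

Suppose further that $\widehat V\to v$ and $\sqrt n\,k\to k_0>0$. Then, locally uniformly in $h$,
$$\hat a(h/\sqrt n)\to a(h):=\delta\exp(2k_0h-k_0^2v).$$
We claim that
$$\Delta_n\to J(\sigma,v):=\sup\{h-\sigma\Phi^{-1}(a(h)):h\ge0,\ a(h)<1\}.\tag{10}$$

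The lower limit follows from (9) for each fixed $h$. For the upper limit, only values with $\hat a(h/\sqrt n)<1$ contribute to (6), and these are bounded. Take a subsequence of near-maximizers converging to some $h$. Then $a(h)\le1$.

If $a(h)<1$, apply (9). If $a(h)=1$, monotonicity of $U$ bounds the upper limit by $h-\sigma\Phi^{-1}(a')$ for every $a'<1$. This bound tends to $-\infty$ as $a'\uparrow1$ when $\sigma>0$, and it equals $J(0,v)$ when $\sigma=0$. This proves (10). The argument is unchanged if $\delta$ is replaced by levels converging to $\delta$.

*Evaluating the limit.* Take $(\sigma,v)=(\sigma_*,v_*)$ and $k_0=\sqrt{\rho^*/v_*}$. With $\rho=2k_0h-\rho^*$, the objective in (10) becomes
$$\frac{\rho+\rho^*}{2k_0}-\sigma_*\Phi^{-1}(\delta e^\rho),\qquad-\rho^*\le\rho<\log(1/\delta).$$
Its first term is the tangent to $\sqrt{v_*\rho}$ at $\rho^*$. If $\sigma_*>0$, the objective is concave with derivative zero at $\rho^*$, so its maximum is $f(\rho^*)$. If $\sigma_*=0$, then $\rho^*=\log(1/\delta)$ and the supremum is $\sqrt{v_*\rho^*}$. In both cases $J(\sigma_*,v_*)=u_\delta(\sigma_*,v_*)$.

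*Random data.* Since $\mathbb E\,\ell(0)^2<\infty$, we have $\max_i\ell_i(0)/\sqrt n\to0$ in probability. The truncation in $\widehat A$ changes the empirical second moment by at most $n^{-1}\sum_i(\ell_i(0)^2-t^2)_+$, whose mean tends to zero. Also $r\to0$ and $t^2\kappa/n\to0$. Hence, in probability and uniformly in $\lambda$,
$$\hat\sigma(\lambda)\to\sigma(\lambda),\qquad\widehat V(\lambda)\to\underline v(\lambda):=\min_{\lambda'\le\lambda}v(\lambda').$$
Uniform convergence and the uniqueness of $\lambda^*$ also give $(\tilde\lambda,\tilde\sigma,\tilde v)\to(\lambda^*,\sigma_*,v_*)$. So $\sqrt n\,k\to\sqrt{\rho^*/v_*}$ in probability.

Every subsequence has a further subsequence along which all these limits hold almost surely. Along it, (10) gives $\Delta_n(\lambda_n)\to J(\sigma(\lambda),\underline v(\lambda))$ whenever $\lambda_n\to\lambda$. These limits are bounded over the compact interval $[0,1]$, and the limit at $\lambda^*$ is $u_\delta(\sigma_*,v_*)$. Both hypotheses of Lemma A.1 follow.

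(ii) Define $a_\gamma\in(0,1]$ and $w\in[\gamma,1]$ by
$$\psi(a_\gamma)=2\sigma_*\sqrt{\log(\gamma/\delta)/v_*},\qquad w=\min\{1,\gamma/a_\gamma\}.$$
Let $\tilde w$ be the same quantity computed from $(\tilde\sigma,\tilde v)$, so that $\tilde w\to w$ in probability. With probability $\tilde w$, run the procedure of (i) at level $\delta/\tilde w<1$. Otherwise return $\lambda=1$. Given the pilot, the failure probability is at most $\delta$.

If $\gamma\ge\gamma^*$, then (2) gives $w=1$, and the proof of (i) applies. If $\gamma<\gamma^*$, then $w=\gamma/a_\gamma$, and $\rho=\log(\gamma/\delta)$ solves (2) at level $\delta/w$. Hence
$$u_{\delta/w}(\sigma_*,v_*)=B(\gamma;\sigma_*,v_*)-\sigma_*\Phi^{-1}(a_\gamma),$$
where the last term is read as zero if $\sigma_*=0$. For $b>B(\gamma;\sigma_*,v_*)$, the proof of (i) now gives $\liminf_nP(D_n\le b)\ge wa_\gamma=\gamma$. ∎

**Proof of Proposition 2.** The first inequality holds because $f(0)=\sigma z$ and $f'(0+)=\infty$.

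For the second, write $x=-\Phi^{-1}(\delta e^\rho)\le z$. By the Cauchy–Schwarz inequality, $f(\rho)\le C\sqrt{\rho+x_+^2}$. If $x\le0$, this is less than $C\sqrt{\log(1/\delta)}$. If $0\le x\le z$, then
$$\rho+x^2=\log(1/\delta)+\log\Phi(-x)+x^2 .$$
The second derivative of the right side is $1+\operatorname{Var}(Z\mid Z>x)>0$. So it is strictly convex, with endpoint values $\log(1/(2\delta))$ and $z^2$. This proves the upper bound. It is strict for $\sigma>0$ because $\rho^*$ is then interior. The cases $\sigma=0$ and $v\downarrow0$ show that it is the supremum.

Now let $\delta=0.1$ and $C=1$. Taking $\delta e^\rho=0.1$, $0.5$ and $0.2$ gives
$$u_\delta\ge\max\{1.28\,\sigma,\ 1.26\sqrt v,\ 0.83(\sigma+\sqrt v)\}.$$
If $\max\{\sigma,\sqrt v\}\ge0.88$, one of the first two terms exceeds $1.1$. Otherwise $\sigma+\sqrt v\ge1.35$, and the third term does. Finally, $z<\sqrt{\log10}<1.52$. ∎

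**Proof of Proposition 3.** For $\lambda_0<\lambda^*$, replace each curve by $\lambda\mapsto\ell(\max\{\lambda,\lambda_0\})$. The new law is regular, with the same $\sigma_*$ and with $v_*$ replaced by $\min_{[\lambda_0,\lambda^*]}v$. For $b>0$, a one-directional procedure gives $\{D_n\le b\}$ the same probability under both laws. Apply Theorem 1 to the new law and take $\lambda_0$ close enough to $\lambda^*$, using the continuity of $B$ in $v$. ∎

**Proof of Theorem 4.** In the proof of Theorem 1, replace curves by numbers and $s_n$ by $\sqrt{nv'/\rho}$. The same spare-variance calculation shows that $P_n$ has coefficient of variation at most $c$. By (7), its mean exceeds $\mu+b/\sqrt n$ for large $n$. Thus $F_n=\{\hat\mu^+\le\mu+b/\sqrt n\}$ satisfies $P_n^n(F_n)\le\delta$, and the rest of that proof is unchanged.

For attainment, use (6) with the minimum in (5) replaced by its single term, and estimate $(\sigma,v)$ directly from the pilot. The proof of Theorem 2 gives validity. The limit follows from (10) and the CLT for $\widehat R$. ∎

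## B A Version Based on the Berry–Esseen Inequality

The proofs use only (8), (9), and the fact that $U$ is nonincreasing and equals $-\infty$ on $[1,\infty)$. We give a second function with these properties, so that the sharpness of Theorem 1 does not depend on Proposition 1.

Let $\widehat R'$ and $\hat\sigma'$ be the empirical mean and standard deviation of the $N$ losses left after removing a largest one. Let $\tau=M/\sqrt N$. For $s>0$ and $0<a<1$, put
$$q(s,a)=s\min\{a^{-1/2},\ \Phi^{-1}(1-a+\tau/s)\},$$
where $\Phi^{-1}=\infty$ on $[1,\infty)$. Set $q(0,a)=0$ for $a>0$, and $q(s,a)=\infty$ for $a\le0$. For $a<1$, define
$$U(a)=\widehat R'+N^{-1/2}\sup\{q(s,a-2\tau):s\ge0,\ |s-\hat\sigma'|\le2\sqrt\tau\},$$
and set $U(a)=-\infty$ for $a\ge1$.

Condition on $\xi$, and let $s_0$ be the standard deviation of the law of the remaining losses. If $s_0=0$, then (8) is immediate. Otherwise, the Chebyshev and Berry–Esseen inequalities, the latter with constant one, give
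$$P\big(\sqrt N(m-\widehat R')>q(s_0,a)\big)\le a\qquad(0<a<1).$$

Let $\bar s^2$ be the average squared deviation of these losses from $m$. Then
$$\mathbb E(\bar s-s_0)^2\le\frac{\operatorname{Var}(\bar s^2)}{s_0^2}\le\tau^2,\qquad\mathbb E(\bar s-\hat\sigma')^2\le\mathbb E(\widehat R'-m)^2\le\tau^2 .$$
Hence $|s_0-\hat\sigma'|>2\sqrt\tau$ has probability at most $2\tau$, and (8) follows.

For (9), note that $\tau\to0$ implies $\sqrt n(\widehat R'-\widehat R)\to0$ and $\hat\sigma'\to\sigma$. Suppose that $s\to\sigma$ and $a_n\to a\in(0,1)$. If $\sigma>0$, then $q(s,a_n-2\tau)\to\sigma\Phi^{-1}(1-a)$, because $\Phi^{-1}(1-a)\le a^{-1/2}$. If $\sigma=0$, then $|q(s,a_n-2\tau)|=O(s)\to0$. ∎
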